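# Exactly Three Cumulants of Hawkes Processes Survive Dependent Observation Noise of Finite Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

The integrated cumulants of a multivariate Hawkes process (MHP) do not change when its timestamps are shifted independently. We determine what can be learned when the shifts are only assumed to be stationary, so that they may depend on one another and on the whole trajectory. We consider stable linear MHPs with positive baselines and with kernels that have an exponential moment. If the shifts have finite mean, the law of the noisy process determines the integrated cumulants of orders one, two and three. Only functions of these cumulants are identifiable: whenever two MHPs share them, one can be turned exactly into the other by shifts with exponential tails.

We then determine the sample complexity of learning the integrated excitation matrix from a window of length $T$. Suppose that there are at least two dimensions, that the kernel shapes are fixed, and that the mean square shift is at most $\sigma^2$, with $\sigma$ bounded away from zero. Near almost every positive parameter, the minimax error is of order $\min(1,\sigma/\sqrt{\log T})$.

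## 1. Introduction

Hawkes processes are used to infer who excites whom from records of trades, spikes or infections. The recorded times are often wrong, and the errors are seldom independent. Reports are released in batches, delays lengthen during bursts of activity, and records are edited after the fact. In each case, the error attached to one event depends on the other events.

Trouleau et al. (2021) studied *random translations*, in which each event is shifted independently. They showed that the integrated cumulants of the first three orders are unaffected, so that the NPHC method of Achab et al. (2017), which uses these three orders, still applies. They also noted that no sample complexity bound was available.

Their work suggests a basic question. Which features of an MHP are robust to timestamp noise when no model of the noise is trusted, and how much data is needed to learn them? We answer this for stationary noise with arbitrary dependence, and for MHPs with positive baselines and light-tailed kernels.

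- **Three cumulants survive.** If the typical shift has finite mean, the first three integrated cumulants are determined by the noisy law (Theorem 1).
- **Nothing else does.** If two MHPs share these cumulants, each is a noisy version of the other, with exponentially tailed shifts. We also find the critical tail of the noise when the cumulants first differ at any given order (Theorem 2). In one example, the noise reverses a directed cycle.
- **Robustness has an exponential cost.** Near almost every positive parameter in dimension at least two, estimating the integrated excitation matrix to a small accuracy $\epsilon$ takes time $\exp(\Theta(\sigma^2/\epsilon^2))$. Here $\sigma^2$ bounds the mean square shift and is bounded away from zero (Theorem 3).

The main tool is a coupling of compound Poisson random walks. When three moments agree, the distance between the walks has an exponential moment that is bounded uniformly in time.

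## 2. Related Works

Jovanović et al. (2015) computed the cumulants of MHPs, and Achab et al. (2017) turned the first three into an estimator. Timestamp noise has been studied for constant shifts in each dimension (Trouleau et al., 2019), for independent shifts (Trouleau et al., 2021), and by simulation under a specified distortion (Deutsch & Ross, 2021). Bonnet et al. (2024) treat spurious events, and Kresin et al. (2026) use third-order spectra to detect the direction of time. We know of no earlier characterization of the robust features, or minimax rate, under arbitrary dependent shifts.

Our noise model is an invariant matching of point processes. Erbar et al. (2023) define Wasserstein distances from such matchings, and these distances may be infinite. Dereudre et al. (2024) give sharp moment conditions under which a dependent perturbation of a lattice remains hyperuniform. Klatt et al. (2025) give mixing conditions under which a transport preserves the asymptotic variance. The last two works concern second-order structure. The exponent $1/2$ that we obtain at second order, and the argument that it cannot be improved, are adapted from Holroyd et al. (2009). Our contribution begins at third order.

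The strong approximation of Komlós et al. (1975), and its multivariate versions (Einmahl, 1989; Zaitsev, 1998), couple light-tailed walks of equal mean and covariance within $O(\log T)$ on $[0,T]$. That error grows with $T$, so it gives neither a stationary coupling nor our rate. We borrow the dyadic decomposition from this literature. In place of quantile couplings, we solve a continuity equation, following Benamou & Brenier (2000), Maas (2011) and Ambrosio et al. (2019). The role of vanishing moments is analogous to the conditions of Sethuraman & Xu (1996) for conservative particle systems, and the square root of a logarithm arises as in Ajtai et al. (1984). The proof of Theorem 1 uses the mixing property of the central limit theorem (Rényi, 1958) and the large-deviation idea of Bártfai (1966).

## 3. Preliminaries

For vectors, $|z|$ is the $\ell^1$ norm and $e_1,\dots,e_d$ is the standard basis. We let $\mathbb N=\{0,1,\dots\}$. The positive constants $c$ and $C$ may change from line to line. For a point process with $d$ types, $N(s,t]\in\mathbb N^d$ is its vector of counts in $(s,t]$.

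### 3.1. Multivariate Hawkes Process

An MHP is a stationary point process on $\mathbb R$ with conditional intensities
$$\lambda_i(t)=\mu_i+\sum_{j=1}^d\int_{(-\infty,t)}G_{i,j}(t-s)\,dN_j(s),\qquad G_{i,j}(t)\ge0 .$$
Its integrated excitation matrix $G=\int_0^\infty G(t)\,dt$ has spectral radius less than one, and the support of $G$ is the causal graph. We call the MHP *regular* if every $\mu_i$ is positive and $\int_0^\infty e^{at}G(t)\,dt$ is finite for some $a>0$.

### 3.2. Poisson Cluster Representation

An MHP is a superposition of independent clusters (Hawkes & Oakes, 1974). Immigrants of type $j$ arrive at rate $\mu_j$, and an event of type $j$ at time $s$ has children of type $i$ at rate $G_{i,j}(t-s)$.

Let $\mathcal V$ be the finite measure giving the arrival rate of each cluster shape. A cluster has a count vector $z\in\mathbb N^d\setminus\{0\}$. Its *span* is the interval from its immigrant to its last event. Let $\nu(z)$ be the rate of clusters with count vector $z$. A regular MHP has two properties.

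**(P1)** For every $i$, $\nu(e_i)>0$.

**(P2)** Under $\mathcal V$, the size $|z|$ and the length of the span have an exponential moment.

Indeed, $\nu(e_j)=\mu_j\exp(-\sum_iG_{i,j})$. The logarithmic moment generating function of the size at $c$ is the limit of the iteration $u_j\mapsto c+\sum_iG_{i,j}(e^{u_i}-1)$ started at zero. For small $c$, this iteration preserves the box $0\le u\le 2c(I-G^T)^{-1}\mathbf 1$. For the span, the expected sum of $e^{at}$ over a cluster is finite as soon as $\int e^{at}G(t)\,dt$ has spectral radius less than one.

The exponential formula for Poisson processes and (P2) give a third property.

**(P3)** The total size of the clusters whose span meets a given unit interval has an exponential moment.

### 3.3. Cumulants of a Hawkes Process

The integrated cumulant of order $k$ is the tensor
$$K^{(k)}=\sum_z\nu(z)\,z^{\otimes k}.$$
We write $K=K^{(1)}$ and $\lambda=|K|$. We encode the next two orders by the forms
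$$v(\theta)=\sum_z\nu(z)(\theta\cdot z)^2,\qquad \kappa(\theta)=\sum_z\nu(z)(\theta\cdot z)^3 .$$
Let $R=(I-G)^{-1}$, $\Lambda=\mathrm{diag}(K)$ and $u=R^T\theta$. The formulas of Jovanović et al. (2015) read
$$K=R\mu,\qquad K^{(2)}=R\Lambda R^T,\qquad \kappa(\theta)=3\sum_ju_j^2\,(K^{(2)}\theta)_j-2\sum_jK_ju_j^3. \tag{1}$$

## 4. Methodology

We first define the noise, then characterize the features that survive it, and finally turn to estimation.

### 4.1. Stationary Translations

A *stationary translation* of $N$ attaches a random shift $x_k\in\mathbb R$ to each event $(t_k,i_k)$ in such a way that the marked process $\{(t_k,i_k,x_k)\}$ is stationary in time. The observer sees only
$$\widetilde N=\{(t_k+x_k,\,i_k)\}.$$
The shifts may depend on each other, on the past and future of $N$, and on outside randomness. The noise models of Trouleau et al. (2019; 2021) are special cases.

We measure the noise by the *typical shift* $X$, whose law is defined by Campbell's formula
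$$\mathbb E\sum_kf(t_k,x_k)=\lambda\int_{\mathbb R}\mathbb E f(t,X)\,dt,\qquad f\ge0. \tag{2}$$
A translation *turns $N$ into $N'$* if $\widetilde N$ has the law of $N'$.

### 4.2. The Features That Survive

Counts of $\widetilde N$ need not have a third moment, so we work with bounded functions of them. Define
$$\alpha(\theta)=e^{-v(\theta)/2},\qquad \beta(\theta)=-\tfrac16\,\kappa(\theta)\,\alpha(\theta).$$

**Theorem 1.** *Let $\widetilde N$ be a stationary translation of a regular MHP. Then $\widetilde N$ has intensity $K$. Put $\widetilde Z_L=\theta\cdot(\widetilde N(0,L]-LK)/\sqrt L$. The following hold as $L\to\infty$.*

*(i) If $\mathbb E|X|^{1/2}<\infty$, then $\mathbb E\cos\widetilde Z_L\to\alpha(\theta)$.*

*(ii) If $\mathbb E|X|<\infty$, then $\sqrt L\;\mathbb E\sin\widetilde Z_L\to\beta(\theta)$.*

*(iii) If $\mathbb Ee^{c|X|}<\infty$ for every $c$, then for $\theta\in[0,\infty)^d$,*
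$$-L^{-1}\log\mathbb Ee^{-\theta\cdot\widetilde N(0,L]}\to\psi(\theta):=\sum_z\nu(z)(1-e^{-\theta\cdot z}).$$

In these three cases, the noisy law determines the cumulants up to order two, up to order three, and of all orders, respectively. Our main result shows that these thresholds are sharp for every pair of processes.

**Theorem 2.** *Let $N$ and $N'$ be regular MHPs with $d$ types. Let $m$ be the lowest order at which their integrated cumulants differ, with $m=\infty$ if they all agree. Consider the stationary translations that turn $N$ into $N'$.*

*(a) If $m=1$, there are none.*

*(b) If $m\in\{2,3\}$, there is one with $\mathbb P(|X|>r)\le Cr^{-(m-1)/2}$ for all $r>0$. Every one has $\mathbb E|X|^{(m-1)/2}=\infty$.*

*(c) If $m\ge4$, there is one with $\mathbb Ee^{c|X|}<\infty$ for some $c>0$. If also $m<\infty$, every one has $\mathbb Ee^{c'|X|}=\infty$ for some $c'$.*

The proofs are in Appendices A to C. They use only (P1) and (P2), so both theorems hold for every simple Poisson cluster process on the line with these properties.

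The exponents can be understood as follows. We deform one cluster law into the other by moving isolated events. If $m-1$ moments agree, the number of moves of length about $L$ that cross a given time is of order $L^{(3-m)/2}$. The sum over dyadic scales converges when $m\ge4$, whereas for $m=3$ every scale contributes equally.

**Corollary 1.** *For regular MHPs $N$ and $N'$, the following are equivalent.*

1. *Their integrated cumulants of orders one, two and three agree.*
2. *They have stationary translations with finite mean shift and the same observed law.*
3. *A stationary translation with an exponential moment turns $N$ into $N'$.*

*Proof.* Theorem 2(c) shows that 1 implies 3. Leaving $N'$ unshifted shows that 3 implies 2. Theorem 1 shows that 2 implies 1. ∎

Thus a feature of a regular MHP is identifiable under all stationary noise of finite mean if and only if it is a function of $(K,K^{(2)},K^{(3)})$. Assuming that the noise has all polynomial moments, or even some exponential moment, makes no further feature identifiable.

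### 4.3. Cumulant-based Estimation and Its Limits

Fix probability densities $g_{i,j}$ on $(0,\infty)$ with an exponential moment. Consider the kernels $G_{i,j}(t)=G_{i,j}\,g_{i,j}(t)$, with parameter $\vartheta=(\mu,G)$. Call $\vartheta$ *nondegenerate* if the map $\vartheta\mapsto(K,K^{(2)},K^{(3)})$ has an injective differential there. For a set $\mathcal U$ of parameters, define
$$\mathcal R(T,\sigma)=\inf_{\widehat G}\ \sup_{\vartheta\in\mathcal U}\ \sup_{\mathbb EX^2\le\sigma^2}\ \mathbb E\|\widehat G-G\|.$$
The infimum is over estimators that see $\widetilde N$ on $[0,T]$, and the inner supremum is over stationary translations.

**Theorem 3.** *Let $d\ge2$, let $\vartheta_0$ be a stable parameter with positive entries, and let $\mathcal U$ be a sufficiently small closed ball centered at $\vartheta_0$. For every $\sigma_0>0$, there are $c,C,T_0>0$ such that the following hold for all $\sigma\ge\sigma_0$ and $T\ge T_0$.*

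*(a) $\mathcal R(T,\sigma)\ge c\min(1,\sigma/\sqrt{\log T})$.*

*(b) If $\vartheta_0$ is nondegenerate, then $\mathcal R(T,\sigma)\le C\min(1,\sigma/\sqrt{\log T})$.*

*Lebesgue-almost every $\vartheta_0$ is nondegenerate.*

The proof is in Appendix D. The rate is logarithmic for every fixed $\sigma>0$, however small.

The estimator that attains (b) averages the formulas of Theorem 1 over many scales. Let $\mathcal S$ be the set of powers of two in $[T^{1/8},T^{1/4}]$, and let $J$ be their number. Put
$$\widehat K=\frac{\widetilde N(0,T]}{T},\qquad \widehat Z_L(t)=\frac{\theta\cdot(\widetilde N(t,t+L]-L\widehat K)}{\sqrt L},$$
$$\widehat\alpha(\theta)=\frac2{JT}\sum_{L\in\mathcal S}\int_0^{T/2}\cos\widehat Z_L(t)\,dt,\qquad \widehat\beta(\theta)=\frac2{JT}\sum_{L\in\mathcal S}\sqrt L\int_0^{T/2}\sin\widehat Z_L(t)\,dt. \tag{3}$$
Let $\Gamma(\vartheta)$ list $K$ and the values $\alpha(\theta),\beta(\theta)$ for $\theta\in\mathbb N^d$ with $|\theta|\le3$. Let $\widehat\Gamma$ list their estimates. The estimator is a minimizer of $|\Gamma(\vartheta)-\widehat\Gamma|$ over $\mathcal U$. It uses neither $\sigma$ nor the densities $g_{i,j}$.

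## 5. An Example: Reversing a Cycle

Let $d=3$, let $P$ be a cyclic permutation matrix, and set
$$G=\tfrac16I+\tfrac5{12}P,\qquad G'=G^T,\qquad \mu=\mu'=\tfrac5{12}\mathbf 1 .$$
The two causal graphs are a directed cycle and its reversal, both with self-loops. For the first process,
$$K=\mathbf 1,\qquad R=r(4I+2P+P^2),\qquad K^{(2)}=r^2(7I+14\,\mathbf 1\mathbf 1^T),\qquad r=\tfrac{12}{35}.$$
Orient $P$ so that $u=rw$ with $w_j=4\theta_j+2\theta_{j+1}+\theta_{j+2}$, indices taken modulo 3. By (1),
$$r^{-3}\kappa(\theta)=21r\sum_jw_j^2\theta_j+42r\Big(\sum_j\theta_j\Big)\sum_jw_j^2-2\sum_jw_j^3 .$$
The middle term is symmetric in $\theta$. The coefficients of $\theta_1^2\theta_2$ and $\theta_1\theta_2^2$ are $17$ and $12$ in $\sum_jw_j^2\theta_j$, and $120$ and $102$ in $\sum_jw_j^3$. Since $21r\cdot5=2\cdot18$, these two monomials have the same coefficient in $\kappa$. As $\kappa$ is cyclically invariant, it is therefore fully symmetric.

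The parameters of the second process arise by exchanging two labels, so it has the same first three cumulants. Theorem 2 gives the following.

**Corollary 2.** *For any kernel shapes with an exponential moment, a stationary translation with exponentially tailed shifts turns the first process into the second. Without a restriction on the dependence of the noise, the direction of the cycle cannot be learned from any amount of data.*

## 6. Conclusion

For regular MHPs, the first three integrated cumulants are a complete invariant under stationary timestamp noise of finite mean. This gives an intrinsic reason for the orders used by NPHC. Under a mean square bound alone, however, the local sample complexity is exponential in the noise power. Faster learning requires further assumptions, such as restrictions on how the errors depend on the events.

Our results do not cover heavy-tailed kernels. Theorem 3 is local, and we have not tracked its constants in $d$ or as $\sigma_0\to0$.

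## Appendix A. Proof of Theorem 1

Campbell's formula, applied to each type, shows that $\widetilde N$ has intensity $K$. Say that event $k$ *straddles* $t$ if exactly one of $t_k$ and $t_k+x_k$ is at most $t$. By (2), for $\phi\ge0$,
$$\mathbb E\sum_{k\text{ straddles }t}\phi(|x_k|)=\lambda\,\mathbb E\big[|X|\,\phi(|X|)\big]. \tag{4}$$

Draw the cluster structure from its conditional law given $N$, independently of the shifts. This preserves joint stationarity. Let $S$ be the process obtained by moving every event to the time of its immigrant. It is compound Poisson with Lévy measure $\nu$. Put
$$Z_L(t)=\theta\cdot(S(t,t+L]-LK)/\sqrt L .$$
The Lévy–Khintchine formula gives $\mathbb Ee^{\mathrm iZ_L}=\exp\big(-v/2-\mathrm i\kappa/(6\sqrt L)+O(1/L)\big)$. Hence
$$\mathbb E\cos Z_L=\alpha+O(L^{-1}),\qquad \sqrt L\;\mathbb E\sin Z_L=\beta+O(L^{-1/2}). \tag{5}$$

**Part (i).** The mean number of events shifted into or out of $(0,L]$ is $2\lambda\mathbb E\min(|X|,L)$. This is $o(\sqrt L)$ by dominated convergence. By (P3), $\mathbb E|N(0,L]-S(0,L]|$ is bounded. Thus $\widetilde Z_L-Z_L(0)\to0$ in $L^1$, and (5) applies.

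**Part (ii).** Let $\mathbf Y(t)\in\mathbb Z^d$ count, by type, the events later than $t$ whose immigrant is not later than $t$, plus the net number of events shifted rightward across $t$. This process is stationary, and it is integrable by (P3) and (4). With $Y=\theta\cdot\mathbf Y$,
$$\theta\cdot\widetilde N(s,t]=\theta\cdot S(s,t]+Y(s)-Y(t). \tag{6}$$
We use the inequality
$$|\sin(z+h)-\sin z-h\cos z|\le\min(h^2/2,\,2|h|)\le|h|^{3/2}. \tag{7}$$
The variables $Y(0)-Y(L)$ are uniformly integrable. The first bound in (7), followed by stationarity, gives
$$\begin{aligned}\sqrt L\;\mathbb E[\sin\widetilde Z_L-\sin Z_L(0)]&=\mathbb E[(Y(0)-Y(L))\cos Z_L(0)]+o(1)\\&=\mathbb E\big[Y(0)\big(\cos Z_L(0)-\cos Z_L(-L)\big)\big]+o(1).\end{aligned}$$
Approximate $\mathbb E[Y(0)\mid S]$ in $L^1$ by a bounded function $f$ of $S$ on a bounded interval. Each of $Z_L(0)$ and $Z_L(-L)$ is within $o(1)$ in $L^1$ of a variable independent of $f$. Therefore $\mathbb E[f\cos Z_L(0)]$ and $\mathbb E[f\cos Z_L(-L)]$ both tend to $\alpha\,\mathbb Ef$. The last display thus tends to zero, and (5) applies.

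**Part (iii).** The exponential formula gives $-\log\mathbb Ee^{-\theta\cdot N(0,L]}=L\psi(\theta)+O(1)$, because the mean number of clusters whose span contains $0$ or $L$ is bounded.

Fix $\epsilon\in(0,1/2)$. The probability that some event with true or observed time in $(0,L]$ has a shift of size at least $\epsilon L$ is at most $2\lambda L\,\mathbb P(|X|\ge\epsilon L)$. This decays faster than every exponential in $L$. If there is no such event, then
$$N(\epsilon L,L-\epsilon L]\le\widetilde N(0,L]\le N(-\epsilon L,L+\epsilon L].$$
All limit points in (iii) therefore lie between $(1-2\epsilon)\psi$ and $(1+2\epsilon)\psi$. Let $\epsilon\to0$. ∎

## Appendix B. A Coupling of Random Walks

Let $\nu,\nu'$ be measures on $\mathbb N^d\setminus\{0\}$. Assume that $\nu(e_i),\nu'(e_i)\ge\rho>0$ for all $i$, and that $\sum_z(\nu+\nu')(z)e^{a|z|}\le C_0$ for some $a>0$. Constants in this appendix depend only on $d,\rho,a,C_0$. Put
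$$\gamma=\nu'-\nu,\qquad \varepsilon=\sum_z|\gamma(z)|e^{a|z|}.$$

Let $\ell=2^n$ with $n\ge1$. Let $\eta_0,\dots,\eta_{\ell-1}$ be independent compound Poisson vectors with Lévy measure $\nu$, and define $\eta'_x$ in the same way from $\nu'$. Write
$$D_b=\sum_{x<b}(\eta_x-\eta'_x),\qquad 0\le b\le\ell .$$
A *block* is a dyadic subinterval of $\{0,\dots,\ell-1\}$, of any size from $1$ to $\ell$.

**Proposition 1.** *Suppose that $\nu$ and $\nu'$ have the same moments of orders one and two. Each of the following holds for some coupling of $\eta$ and $\eta'$.*

*(a) $\mathbb E\big|\sum_{x\in A}(\eta_x-\eta'_x)\big|\le C$ for every block $A$.*

*(b) $\mathbb E|D_b|^4\le C(\sqrt\tau+\tau^4)$ for every $b$, where $\tau=\varepsilon\sqrt n$.*

*(c) If the moments of order three also agree, then $\mathbb Ee^{c|D_b|}\le C$ for every $b$.*

### B.1. From a Flow to a Coupling

The first lemma is a discrete form of the standard superposition principle.

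**Lemma 1.** *Let $(p_s)_{0\le s\le1}$ be probability vectors on a countable set, continuous in $s$ and positive for $0<s<1$. Take countably many directed edges $e$, from $e^-$ to $e^+$, with continuous fluxes $\Phi_s(e)\ge0$ such that $\sup_s\sum_e\Phi_s(e)<\infty$. Suppose that for every finitely supported $F$,*
$$\frac d{ds}\sum_\omega p_s(\omega)F(\omega)=\sum_e\Phi_s(e)\big(F(e^+)-F(e^-)\big).$$
*Then there is a Markov process on $[0,1]$, with finitely many jumps and marginals $p_s$, that leaves $e^-$ along $e$ at rate $r_s(e)=\Phi_s(e)/p_s(e^-)$. The mean number of uses of $e$ is $\int_0^1\Phi_s(e)\,ds$.*

*Proof.* Start at $s_0>0$ with law $p_{s_0}$, and run the process until explosion. Let $r_s(\omega)$ be the total rate out of $\omega$, which is locally bounded in $s\in(0,1)$. Variation of constants gives
$$p_t(\omega)=p_{s_0}(\omega)e^{-\int_{s_0}^tr_u(\omega)du}+\int_{s_0}^te^{-\int_s^tr_u(\omega)du}\sum_{e^+=\omega}p_s(e^-)r_s(e)\,ds .$$
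The marginals $\hat p_t$ of the process are the increasing limit of the iterates of this equation started from zero, each iteration allowing one more jump. Hence $\hat p\le p$. The mean number of jumps is then at most $\sup_s\sum_e\Phi_s(e)$, so there is no explosion and $\hat p=p$.

These laws are consistent as $s_0\downarrow0$ and define a process on $(0,1)$ with finitely many jumps. Its limits at the endpoints have laws $p_0$ and $p_1$. ∎

### B.2. The Flow

A state is a pair $(\xi,\zeta)$. Here $\xi_{i,x}$ is the number of *free particles* of type $i$ at site $x$, and $\zeta_{z,x}$ is the number of *packets* with content $z$ at site $x$. Under $p_s$, all these numbers are independent and Poisson. The mean of $\xi_{i,x}$ is $\rho$, and the mean of $\zeta_{z,x}$ is
$$\nu(z)+s\gamma(z)-\rho\,\mathbf 1\{|z|=1\}.$$
We omit the contents $z$ for which this vanishes for all $s$. The site totals $\xi_{\cdot,x}+\sum_zz\,\zeta_{z,x}$ have the law of $\eta$ at $s=0$ and the law of $\eta'$ at $s=1$. The law of $\xi$ does not depend on $s$.

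Write $\delta_{i,x}$ for one free particle, $\delta_{z,x}$ for one packet, and $z\delta_x=\sum_iz_i\delta_{i,x}$. Differentiating the Poisson weights gives
$$\begin{aligned}\frac d{ds}\mathbb E_sF={}&\sum_{x,z}\gamma(z)\,\mathbb E_s\big[F(\xi,\zeta+\delta_{z,x})-F(\xi+z\delta_x,\zeta)\big]\\&+\sum_{x,z}\gamma(z)\,\mathbb E_s\big[F(\xi+z\delta_x,\zeta)-F(\xi,\zeta)\big].\end{aligned} \tag{8}$$
The first sum packs or unpacks particles and leaves all site totals unchanged. We now express the second sum through moves of single free particles, suppressing $\zeta$ from the notation.

Add a reservoir site $\ell$, with $\delta_{i,\ell}=0$. For a probability vector $u$ on $\{0,\dots,\ell\}$, define commuting operators
$$A_{i,u}F(\xi)=\sum_xu(x)F(\xi+\delta_{i,x}),\qquad A_u^z=\prod_iA_{i,u}^{z_i}.$$
Let $\mathcal L_{w,u}\ge0$ be the density defined by $\mathbb E[A^w_uF]=\mathbb E[\mathcal L_{w,u}F]$. It has mean one.

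For a block $B$, let $B^*$ be its dyadic parent, with $B^*=\{\ell\}$ for the top block. Call $B\cup B^*$ the *cover* of $B$. Any two covers are nested or disjoint, and each belongs to at most two blocks. Let $U_B$ be uniform on $B$, and put $u_t=(1-t)U_B+tU_{B^*}$.

Telescoping along the ancestors of each site, and then differentiating in $t$, gives
$$\begin{aligned}\sum_x\big(F(\xi+z\delta_x)-F(\xi)\big)&=\sum_B|B|\,\big(A^z_{U_B}-A^z_{U_{B^*}}\big)F(\xi)\\&=\sum_{B,i}|B|\,z_i\int_0^1A_{u_t}^{z-e_i}\big(A_{i,U_B}-A_{i,U_{B^*}}\big)F(\xi)\,dt .\end{aligned}$$
The second sum in (8) therefore equals
$$\sum_{B,i}\frac1{|B^*|}\sum_{x\in B,\;x'\in B^*}\mathbb E_s\Big[h_{B,i}(\xi)\big(F(\xi+\delta_{i,x})-F(\xi+\delta_{i,x'})\big)\Big], \tag{9}$$
where
$$h_{B,i}=\int_0^1\sum_z\gamma(z)\,z_i\,\mathcal L_{z-e_i,u_t}\,dt .$$

Expand the expectations over states. Every term is now a coefficient times a difference of two values of $F$. We orient the corresponding edge so that its coefficient is nonnegative. The total flux is finite and independent of $s$, so Lemma 1 applies.

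The initial and final site totals give a coupling of $\eta$ and $\eta'$. In this coupling, $D_b$ is the net number of particles that move rightward across *bond* $b$, the bond between sites $b-1$ and $b$.

### B.3. Size of the Flow

Let $B$ have size $L$. Its *parts* are $B$ and its sibling, or $B$ alone for the top block. For each part $P$, let $\xi_i(P)=\sum_{x\in P}\xi_{i,x}$, and put
$$y_{i,P}=\frac{\xi_i(P)}{\rho L}-1,\qquad y_B=\max_{i,P}|y_{i,P}|,\qquad q_B=y_B+L^{-1/2}.$$
Standard Poisson bounds give
$$\|q_B\|_p\le C_pL^{-1/2},\qquad \mathbb P(y_B>y)\le Ce^{-cLy^2}\quad(0\le y\le1). \tag{10}$$
Let $y_0=\min(1,a/2)$. Split $h_{B,i}$ into a *good* part $h^{\rm g}_{B,i}=h_{B,i}\mathbf 1\{y_B\le y_0\}$ and a *bad* part $h^{\rm b}_{B,i}=h_{B,i}-h^{\rm g}_{B,i}$. We use the same names for the corresponding moves.

**Lemma 2.** *We have $\mathbb E|h^{\rm b}_{B,i}|\le C\varepsilon e^{-cL}$. Moreover, there is a quadratic form $Q_{B,i}$ in the variables $y_{\cdot,P}$, with deterministic coefficients bounded by $C\varepsilon$, such that*
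$$\big|h^{\rm g}_{B,i}-(Q_{B,i}-\mathbb EQ_{B,i})\big|\le C\varepsilon q_B^3. \tag{11}$$
*If the moments of order three agree, then $Q_{B,i}=0$.*

*Proof.* The quantity $\mathbb E[\mathcal L_{w,u}\mathbf 1\{y_B>y_0\}]$ is the probability that $y_B>y_0$ after $|w|$ particles have been added. It is at most
$$\mathbb P(y_B>y_0/2)+\mathbf 1\{|w|>\rho Ly_0/2\}.$$
Summing against $|\gamma(z)|z_i$ proves the first claim.

For the second, fix $u=u_t$ and $w$, and let $k=|w|$. Each of the $k$ added particles independently chooses a part, or the reservoir, and then a uniform site in it. Adding $k'$ uniform particles of type $i$ to $P$ has density $(\xi_i(P))_{k'}/(\rho L)^{k'}$, where the numerator is a falling factorial. Hence
$$\mathcal L_{w,u}=\mathsf E\prod_{j=1}^k(1+\chi_j),\qquad \chi_j=y_{(j)}-\frac{r_j}{\rho L}.$$
Here $\mathsf E$ averages over the choices, $y_{(j)}$ is $y_{i,P}$ for the type and part of particle $j$, and $r_j$ counts the earlier particles with the same type and part. For the reservoir, $y_{(j)}=r_j=0$.

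Put
$$\bar y_i=\sum_Pu(P)y_{i,P},\qquad Q_w=\mathsf E\sum_{j<j'}y_{(j)}y_{(j')}=\tfrac12\Big[(w\cdot\bar y)^2-\sum_iw_i\bar y_i^2\Big].$$
The $y_{i,P}$ are independent and centered, with variance $1/(\rho L)$. Thus $\mathbb EQ_w=\mathsf E\sum_jr_j/(\rho L)$. We claim that on $\{y_B\le y_0\}$,
$$\big|\mathcal L_{w,u}-1-w\cdot\bar y-(Q_w-\mathbb EQ_w)\big|\le Ck^5e^{y_0k}q_B^3. \tag{12}$$

Suppose first that $k\le\sqrt L$. Then $\chi=\sum_j|\chi_j|$ is at most both $Ckq_B$ and $y_0k+1/\rho$. The terms of degree three or more in the product contribute at most $\chi^3e^\chi$. Replacing $\chi_j\chi_{j'}$ by $y_{(j)}y_{(j')}$ in the terms of degree two costs at most $Ck^4(y_B/L+L^{-2})\le Ck^4q_B^3$. This proves (12) in this case.

Suppose next that $k>\sqrt L$. Then $kq_B\ge1$. The falling factorials give $0\le\mathcal L_{w,u}\le(1+y_0)^k$, and the other terms on the left of (12) are $O(k^2)$. So (12) holds again.

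Now put $w=z-e_i$, multiply by $\gamma(z)z_i$, sum over $z$ and integrate over $t$. The terms $1$ and $w\cdot\bar y$ disappear because $\gamma$ has zero moments of orders one and two. This gives (11) on $\{y_B\le y_0\}$, with
$$Q_{B,i}=\int_0^1\sum_z\gamma(z)z_iQ_{z-e_i}\,dt .$$
On the complement, $h^{\rm g}_{B,i}=0$ and $|Q_{B,i}-\mathbb EQ_{B,i}|\le C\varepsilon q_B^2\le C\varepsilon q_B^3/y_0$.

Finally, $z_iQ_{z-e_i}$ is a polynomial in $z$ of degree at most three with no constant term. Hence $Q_{B,i}=0$ when three moments agree. ∎

### B.4. Proof of Proposition 1

**Part (a).** Lemma 2 and (10) give $\mathbb E|h_{B,i}|\le C/|B|$. A move belonging to $B$ can change the total in a block $A$ only if the cover of $B$ strictly contains $A$. This leaves at most two blocks of each size $L\ge|A|$.

By (9), such a block contributes on average at most $2|A|\sum_i\mathbb E|h_{B,i}|\le C|A|/L$ moves with an endpoint in $A$. Summing over dyadic $L\ge|A|$ proves (a).

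**Removing the bad moves.** Let $W_b$ be the number of good moves across bond $b$, with $W_0=0$. Fix $b\ge1$. Let $B_j$ be the block of size $2^j$ that contains site $b-1$, and let $B_{n+1}=\{0,\dots,\ell\}$. The covers containing $b-1$ are $B_1,\dots,B_{n+1}$.

Let $j^*$ be the largest $j$ for which a bad move with cover $B_j$ occurs, with $j^*=0$ if there is none. By Lemmas 1 and 2,
$$\mathbb P(j^*=j)\le C\varepsilon e^{-c2^j},\qquad j\ge1. \tag{13}$$
On $\{j^*=0\}$, we have $|D_b|\le W_b$. For $j\ge1$, put $b_j=\min B_j$. A cover containing both $b_j-1$ and $b_j$ strictly contains $B_j$. On $\{j^*=j\}$, no bad move therefore crosses bond $b_j$, and
$$|D_b|\le W_{b_j}+\sum_{x=b_j}^{b-1}\big(|\eta_x|+|\eta'_x|\big). \tag{14}$$
The sum has at most $2^j$ terms. This argument does not depend on how the good moves are routed.

**Part (c).** For $x<\ell$, the ratio of the probabilities of $\xi-\delta_{i,x}$ and $\xi$ is $\xi_{i,x}/\rho$. In state $\xi$, the total rate of good moves belonging to a block $B$ of size $L$ is thus at most
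$$\sum_i\Big[\,2\sum_{x\in B\cup B^*,\;x<\ell}\frac{\xi_{i,x}}\rho\,\big|h^{\rm g}_{B,i}(\xi-\delta_{i,x})\big|+L\,\big|h^{\rm g}_{B,i}(\xi)\big|\Big].$$
The last term accounts for moves out of the reservoir. If any term is nonzero, the cover holds at most $CL$ free particles. Removing one particle changes $y_B$ by at most $1/(\rho L)$. By (11) with $Q_{B,i}=0$, the rate is therefore at most $CL\hat q_B^3$, where $\hat q_B=\min(q_B,1)$.

Consider the blocks whose cover contains $b-1$. There are at most two of each size. Over these blocks, put
$$\Xi=\max_B\big(L\hat q_B^2-L^{1/4}\big)_+ .$$
By (10), $\mathbb P(L\hat q_B^2>u)\le Ce^{-cu}$ for all $u\ge0$. A union bound gives $\mathbb P(\Xi>u)\le Ce^{-cu}$, uniformly in $n$. The rate of good moves across bond $b$ is at most
$$C\sum_BL\hat q_B^3\le C\sum_{L\text{ dyadic}}\Big[\min\big(L,\;\Xi^{3/2}L^{-1/2}\big)+L^{-1/8}\Big]\le C(1+\Xi).$$

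Let $\mathcal A_b$ be the compensator of $W_b$, that is, the integral of the rate over $s\in[0,1]$. Since $\xi$ has the same law at every $s$, Jensen's inequality gives $\mathbb Ee^{c\mathcal A_b}\le C$. The exponential supermartingale of a counting process and the Cauchy–Schwarz inequality give, for small $t>0$,
$$\mathbb Ee^{tW_b/2}\le\big(\mathbb Ee^{(e^t-1)\mathcal A_b}\big)^{1/2}\le C .$$
This holds for every bond.

For small $t$, we also have $\mathbb Ee^{t|\eta_x|}\le e^{Ct}$ and $\mathbb Ee^{t|\eta'_x|}\le e^{Ct}$. Hölder's inequality with (13) and (14) gives
$$\mathbb Ee^{t|D_b|}\le C+C\sum_{j\ge1}e^{-c2^j}e^{Ct2^j}.$$
This is bounded when $t$ is small enough, which proves (c).

**Part (b).** Here we route the good moves through nearest neighbors, so that the scales can cancel. Summation by parts rewrites the good part of (9) as
$$\sum_i\sum_{b=1}^\ell\mathbb E_s\Big[I_{i,b}(\xi)\big(F(\xi+\delta_{i,b-1})-F(\xi+\delta_{i,b})\big)\Big],$$
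where
$$I_{i,b}=\sum_Bw_B(b)\,h^{\rm g}_{B,i},\qquad w_B(b)=|B|\sum_{x<b}\big(U_B(x)-U_{B^*}(x)\big).$$
Apply Lemma 1 to this representation, leaving the other terms unchanged. We have $|w_B(b)|\le|B|$, and $w_B(b)=0$ unless the cover of $B$ is one of $B_1,\dots,B_{n+1}$.

We claim that $\|I_{i,b}\|_p\le C_p\tau$ for every $p\ge2$. By (10), the errors in (11) contribute at most $C_p\varepsilon\sum_LL^{-1/2}\le C_p\varepsilon$.

For the main term, let $V_0,\dots,V_n\in\mathbb R^d$ be the standardized free particle counts in $B_0,B_1\setminus B_0,\dots,B_n\setminus B_{n-1}$. They are independent and centered, with uniformly bounded moments of each order. For a relevant block of size $L=2^j$, each $\sqrt L\,y_{i,P}$ is a combination of the $V_k$ with $k\le j+1$, with coefficients $O(2^{(k-j)/2})$. Summing over $j$ gives
$$\sum_Bw_B(b)Q_{B,i}=\sum_{k,k'}V_k^TM_{k,k'}V_{k'},\qquad \|M_{k,k'}\|\le C\varepsilon\,2^{-|k-k'|/2}.$$
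When the $V_k$ are revealed in order, the martingale differences of this form have $L^p$ norm at most $C_p\varepsilon$. Burkholder's inequality bounds the $L^p$ norm of the centered form by $C_p\varepsilon\sqrt n$. This proves the claim.

The rate of good moves across $b$ is at most
$$\sum_i\sum_{x\in\{b-1,b\}}\frac{\xi_{i,x}}\rho\,\big|I_{i,b}(\xi-\delta_{i,x})\big|,$$
where the ratio is read as $1$ at the reservoir. For $x<\ell$, the $p$-th moment of a summand equals $\mathbb E\big[((\xi_{i,x}+1)/\rho)^{p-1}|I_{i,b}(\xi)|^p\big]$. This is at most $C_p\tau^p$, so $\|\mathcal A_b\|_p\le C_p\tau$.

The compensation formula gives $\mathbb EW_b^p\le C_p\mathbb E[(W_b^{p-1}+1)\mathcal A_b]$. Stopping the count at a finite level, applying Young's inequality and removing the stopping gives
$$\mathbb EW_b^p\le C_p(\tau+\tau^p).$$
Finally, (13), (14) and the Cauchy–Schwarz inequality give
$$\mathbb E|D_b|^4\le C(\tau+\tau^4)+C\sqrt\varepsilon\sum_{j\ge1}e^{-c2^j}\big(1+\tau^4+2^{4j}\big).$$
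Since $\varepsilon\le\min(C_0,\tau)$, part (b) follows. ∎

## Appendix C. Proof of Theorem 2

The impossibility statements follow by applying Theorem 1 to the given translation of $N$ and to the zero translation of $N'$. It remains to construct the translations.

### C.1. From Sites to Events

Let $\omega_x$ be the collection of clusters of $N$ whose immigrant lies in $[x,x+1)$, with times measured from $x$. Let $\eta_x$ be its total count vector. Define $\omega'_x$ and $\eta'_x$ from $N'$. By (P1) and (P2), these vectors are as in Appendix B.

Suppose that a coupling of $(\eta_x)_{x\in\mathbb Z}$ and $(\eta'_x)_{x\in\mathbb Z}$ is given. Independently for each $x$, draw $(\omega_x,\omega'_x)$ from a fixed maximal coupling of the two conditional laws given $\eta_x$ and $\eta'_x$. This couples $N$ and $N'$.

Let $H(t)$ count, by type, the events of $N$ later than $t$ that belong to some $\omega_x$ with $x\le t$. Define $H'(t)$ from $N'$. Both have exponential moments, uniformly in $t$, by (P3). We have
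$$N(s,t]=\sum_{s<x\le t}\eta_x+H(s)-H(t).$$
Consequently, if $\eta_x-\eta'_x=D_{x+1}-D_x$ for all $x$, then
$$N(s,t]-N'(s,t]=\mathcal D(t)-\mathcal D(s),\qquad \mathcal D(t)=D_{\lfloor t\rfloor+1}-H(t)+H'(t). \tag{15}$$
A construction whose law is periodic in time is made stationary by an independent uniform shift over one period. We do this below without further comment.

**Lemma 3.** *Let $\mathsf A\ge N$ and $\mathsf B\ge N'$ be locally finite counting measures, and let $\mathcal D$ be a $\mathbb Z^d$-valued process. Suppose that all are jointly stationary and that $\mathsf A(s,t]-\mathsf B(s,t]=\mathcal D(t)-\mathcal D(s)$. Then there is a stationary, type-preserving, perfect matching of $\mathsf A$ with $\mathsf B$ whose restriction to the events of $N$ satisfies*
$$\lambda\,\mathbb E\big[|X|\phi(|X|)\big]\le\mathbb E\big[|\mathcal D(0)|\;\phi\big(C|\mathcal D(0)|+M\big)\big]$$
*for every increasing $\phi\ge0$. Here $M$ has an exponential moment, with constants depending only on $d$ and $\rho$.*

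*Proof.* Work with one type $i$. Let $\mathsf a$ be a right-continuous, integer-valued counting function of $\mathsf A_i$. Then $\mathsf b=\mathsf a-\mathcal D_i$ is a counting function of $\mathsf B_i$. For each $k\in\mathbb Z$, match $\inf\{t:\mathsf a(t)\ge k\}$ with $\inf\{t:\mathsf b(t)\ge k\}$. The pairs do not depend on the additive constant in $\mathsf a$, so the matching is stationary.

Exactly $|\mathcal D_i(0)|$ pairs straddle $0$. Each endpoint of such a pair is among the $|\mathcal D_i(0)|$ points of its process nearest to $0$ on its side.

The clusters consisting of a single event of type $i$ form a Poisson process of rate at least $\rho$. By Chernoff's bound and a union bound, its $k$-th point on either side of $0$ is within $2k/\rho+M'$ for all $k$, where $M'$ has an exponential moment. Each straddling pair therefore has length at most $C|\mathcal D(0)|+M$. Now apply (4). ∎

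### C.2. The Case $m\ge4$

Concatenate independent copies of the coupling in Proposition 1(c), restarting $D$ from zero in each copy. Shift the indices by a uniform element of $\{0,\dots,\ell-1\}$. This gives a stationary sequence $(\eta_x,\eta'_x,D_x)$ in which $\eta$ and $\eta'$ have the correct laws and $\mathbb Ee^{c|D_x|}\le C$. The identity $\eta_x-\eta'_x=D_{x+1}-D_x$ fails with probability at most $1/\ell$.

These laws are tight in the product topology. Take a subsequential limit as $n\to\infty$. It is stationary, has the same marginal laws for $\eta$ and $\eta'$, and satisfies the identity almost surely. The exponential bound passes to the limit by Fatou's lemma.

By (15), $\mathcal D(0)$ has an exponential moment. Apply Lemma 3 with $\mathsf A=N$, $\mathsf B=N'$ and $\phi(r)=e^{cr}$ for small $c$. This gives the required translation.

### C.3. The Cases $m=2$ and $m=3$

For $m=3$, use Proposition 1(a). For $m=2$, take $\eta$ and $\eta'$ independent. In both cases, every block $A$ satisfies
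$$\mathbb E\Big|\sum_{x\in A}(\eta_x-\eta'_x)\Big|\le C|A|^{(3-m)/2}. \tag{16}$$
Pass to a stationary limit as above. In place of $D_x$, record for each $j$ whether $x$ begins a block of size $2^j$. The limit carries nested partitions of $\mathbb Z$, and (16) holds for the block of each size that contains $0$.

Attach each event to the site of its immigrant. At stage $j=0,1,\dots$, within each block of size $2^j$ and each type, match as many unmatched events of $N$ and $N'$ as possible, earliest first. By (16) and stationarity, the events left unmatched after stage $j$ have intensity at most $C2^{-j(m-1)/2}$. Hence almost surely every event is eventually matched.

By (P2), the events that lie more than $2^j$ from their site have intensity at most $Ce^{-c2^j}$. A pair matched by stage $j$ that involves no such event has length at most $3\cdot2^j$. Thus $\mathbb P(|X|>3\cdot2^j)\le C2^{-j(m-1)/2}$. ∎

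## Appendix D. Proof of Theorem 3

### D.1. Dependence on the Parameter

Regard a cluster as a family tree with event times, and write $\vartheta_0=(\mu^0,G^0)$. The density of $\mathcal V_\vartheta$ with respect to $\mathcal V_{\vartheta_0}$ is a product of three kinds of factor:

- $\mu_j/\mu^0_j$ for the immigrant, where $j$ is its type;
- $G_{i,j}/G^0_{i,j}$ for each child of type $i$ with a parent of type $j$;
- $\exp\big(-\sum_i(G_{i,j}-G^0_{i,j})\big)$ for each event of type $j$.

The density is therefore $\exp(O(|\vartheta-\vartheta_0|\,|z|))$. For small $\mathcal U$ and small $a$, properties (P1) to (P3) hold uniformly on $\mathcal U$, and
$$\int e^{a|z|}\,d|\mathcal V_\vartheta-\mathcal V_{\vartheta_0}|\le C|\vartheta-\vartheta_0|. \tag{17}$$

Next we show that nondegeneracy is generic. The change of variables $(\mu,G)\mapsto(K,R)$ is a diffeomorphism onto its image, and the cumulants (1) are polynomial in $(K,R)$. It suffices to find one point where the differential of this polynomial map is injective.

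Take $K=\mathbf 1$ and $R=2I$. A tangent vector that leaves $K$ and $K^{(2)}$ unchanged to first order changes $\kappa$ by
$$\dot\kappa(\theta)=24\sum_{i,j}\dot R_{i,j}\,\theta_i\theta_j^2 .$$
The monomials are distinct for distinct pairs $(i,j)$. Hence $\dot\kappa=0$ forces $\dot R=0$.

### D.2. Lower Bound

Let $K,R,\Lambda$ correspond to $\vartheta_0$, and let $O_\varphi$ be the rotation by $\varphi$ in the first two coordinates. Set
$$R_\varphi=R\Lambda^{1/2}O_\varphi\Lambda^{-1/2},\qquad G_\varphi=I-R_\varphi^{-1},\qquad \mu_\varphi=R_\varphi^{-1}K .$$
For some $\varphi_0>0$ and all $0\le\varphi\le\varphi_0$, this parameter lies in $\mathcal U$, is within $C\varphi$ of $\vartheta_0$, and satisfies $\|G_\varphi-G^0\|\ge c\varphi$. By (1), it has the same first two cumulants as $\vartheta_0$.

Let $N$ have parameter $\vartheta_0$, and let $N'$ have the new parameter. Put $\tau=\varphi\sqrt n$. By (17), we have $\varepsilon\le C\varphi$, so Proposition 1(b) gives $\mathbb E|D_b|^4\le C(\sqrt\tau+\tau^4)$.

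**The translation.** Concatenate independent copies of this coupling, restarting $D$ in each copy, and pass to events as in Section C.1. Let $\Delta=\sum_x(\eta_x-\eta'_x)$ be the total discrepancy of a copy. At the integer time of its last site, add $\Delta^-$ dummy events to $N$ and $\Delta^+$ dummy events to $N'$, taking positive and negative parts by type.

The enlarged processes $\mathsf A$ and $\mathsf B$ satisfy the identity (15). Move each true event of $N$ to its partner in Lemma 3, and call the result $\widetilde N$.

**Its size.** Suppose first that $\tau\le1$. Since the $D_b$ are integer-valued, $\mathbb P(\eta_x\ne\eta'_x)\le C\sqrt\tau$. By (17), the laws of $\omega_x$ and $\omega'_x$ are within $C\varphi$ in total variation. The distance between their conditional laws given the same count vector, averaged over the law of $\eta_x$, is at most twice this. The maximal coupling therefore gives $\mathbb P(\omega_x\ne\omega'_x)\le C\sqrt\tau$.

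Site $\lfloor t\rfloor-k$ contributes to $H(t)$ or $H'(t)$ with probability at most $Ce^{-ck}$. Hence
$$\mathbb P\big(H(t)\ne H'(t)\big)\le C\sum_{k\ge0}\min(\sqrt\tau,e^{-ck})\le C\tau^{1/4}.$$
By the Cauchy–Schwarz inequality, $\mathbb E|H(t)-H'(t)|^4\le C\tau^{1/8}$. For $\tau>1$, the same bound follows from (P3). Thus, for all $\tau$,
$$\mathbb E|\mathcal D(0)|^4\le C(\tau^{1/8}+\tau^4).$$
Use Lemma 3 with $\phi(r)=r$, and note that $|\mathcal D(0)|\le|\mathcal D(0)|^2$. This gives
$$\mathbb EX^2\le C\|\mathcal D(0)\|_4^2\le C(\tau^{1/16}+\tau^2). \tag{18}$$

**Its output.** The process $\widetilde N$ equals $N'$, plus the dummies of $\mathsf B$, minus the partners of the dummies of $\mathsf A$. These exceptional points have total intensity at most $\mathbb E|\Delta|/\ell$. Since $\eta_x$ and $\eta'_x$ have the same mean, $\mathbb E|\Delta|\le C\sqrt\ell$. Therefore
$$\mathbb P\big(\widetilde N\ne N'\text{ on }[0,T]\big)\le CT/\sqrt\ell .$$
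Choose $n\le C\log T$ so that this is at most $1/2$. Then choose $\varphi=\min(\varphi_0,\,c_1\sigma/\sqrt n)$. If $c_1$ is small enough in terms of $\sigma_0$, then (18) gives $\mathbb EX^2\le\sigma^2$ for every $\sigma\ge\sigma_0$.

We now have two admissible models: $N$ with this noise, and $N'$ with no noise. Their observed laws are within $1/2$ in total variation. For any estimator, the triangle inequality shows that its two risks sum to at least $\|G_\varphi-G^0\|/2$. Hence $\mathcal R(T,\sigma)\ge c\varphi$, which proves (a).

### D.3. Upper Bound

The estimator takes values in $\mathcal U$, so we may assume that $\sigma\le\sqrt{\log T}$. A polynomial of degree at most three is determined by its values on $\{\theta\in\mathbb N^d:|\theta|\le3\}$. Hence $\Gamma$ has an injective differential at $\vartheta_0$, and it is bi-Lipschitz on a small ball $\mathcal U$. It suffices to prove that
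$$\mathbb E|\widehat\Gamma-\Gamma(\vartheta)|\le C\sigma/\sqrt{\log T}$$
uniformly on $\mathcal U$. We use the notation of Appendix A.

**A moment bound for $\mathbf Y$.** Let $k$ be the number of events that straddle $0$, and let $\Sigma$ be the sum of their absolute shifts. By (4), $\mathbb E\Sigma\le\lambda\sigma^2$. Put
$$M_0=1+\sup_{r\ge1}|N[-r,r]|/r .$$
It has bounded moments of every order, by (P3) and the maximal ergodic inequality.

If $k\ge2M_0$, at most $k/2$ events lie within $k/(2M_0)$ of the origin. The remaining straddling events then give $\Sigma\ge k^2/(4M_0)$. In all cases, $k\le2M_0+2\sqrt{M_0\Sigma}$. Hölder's inequality and (P3) give
$$\|\mathbf Y(t)\|_{3/2}\le C(1+\sigma)\le C\sigma. \tag{19}$$

**Cancellation across scales.** We claim that
$$\Big\|\sum_{L\in\mathcal S}\big(\cos Z_L(t)-\cos Z_L(t-L)\big)\Big\|_3\le C\sqrt J. \tag{20}$$
List the scales as $L_1<\dots<L_J$, and put $L_0=0$. The sum $\sum_L\cos Z_L(t)$ is a function of the independent increments of $\theta\cdot S$ over the intervals $(t+L_{j-1},t+L_j]$. Its Lipschitz constant in the $j$-th increment is at most $\sum_{j'\ge j}L_{j'}^{-1/2}\le4L_j^{-1/2}$. That increment, once centered, has $L^3$ norm at most $C\sqrt{L_j}$.

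The martingale differences are thus bounded in $L^3$, and Burkholder's inequality bounds the centered sum by $C\sqrt J$. The backward sum has the same law, and in particular the same mean. This proves (20).

**The errors.** Call a term *negligible* if its $L^1$ norm is $O(T^{-c})$ for some $c>0$. By (6) and (19), $\mathbb E|\widehat K-K|\le CT^{-1/2}$. Replacing $\widehat K$ by $K$ in (3) costs at most $CT^{1/4}|\widehat K-K|$, which is negligible. After this replacement, $\widehat Z_L(t)$ becomes
$$Z_L(t)+\frac{Y(t)-Y(t+L)}{\sqrt L}.$$

First consider (3) computed from $Z_L$ alone. The variables $Z_L(t)$ and $Z_L(t')$ are independent when $|t-t'|>L$, so the time average at each scale has variance at most $CL^2/T$. By (5), the errors in estimating $\alpha$ and $\beta$ are negligible. The effect of $Y$ on $\widehat\alpha$ is also negligible, by (19).

For $\widehat\beta$, apply (7). The remainder at scale $L$ has mean at most $C\sigma^{3/2}L^{-1/4}$, which is negligible. The linear term is
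$$\frac2{JT}\sum_{L\in\mathcal S}\int_0^{T/2}\big(Y(t)-Y(t+L)\big)\cos Z_L(t)\,dt .$$
Change variables in the part containing $Y(t+L)$. Up to boundary terms of $L^1$ norm $O(\sigma T^{-3/4})$, the linear term equals
$$\frac2{JT}\int_0^{T/2}Y(t)\sum_{L\in\mathcal S}\big(\cos Z_L(t)-\cos Z_L(t-L)\big)\,dt .$$
By Hölder's inequality, (19) and (20), its $L^1$ norm is at most $C\sigma/\sqrt J$. Since $J\ge c\log T$, this proves (b). ∎
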